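# An Arcsine Law for the Tubal Rank of the Regularized Smoothed Support Tensor Machine

Claude

*Autonomous unpublished manuscript*

**Abstract:** The tubal nuclear norm penalizes each Fourier slice of a tensor separately, so it appears well suited to covariates that are stationary along the tubes. We ask whether stationarity is enough for the regularized smoothed support tensor machine to inherit the tubal rank $r$ of its target. It is not, and the loss has an exact exponent. For Gaussian classes whose noise has spectral density between $1$ and $\kappa$, the worst-case tubal rank of the estimator is, up to logarithmic factors in the tube length $I_3$,

$$r\,I_3^{\alpha},\qquad \alpha=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1},$$

whenever the slices are large enough to have this rank. The exponent becomes $1$ without stationarity and $0$ under short memory. The bounds are non-asymptotic and extend to the communication-efficient distributed estimator.

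**Key words and phrases:** Helson–Szegő inequality; Hilbert matrix; Stationary process; Support tensor machine; Tubal rank.

## 1. Introduction

Many tensor covariates, such as video clips and imaging sequences, consist of matrices recorded over time. The t-product of Kilmer and Martin (2011) analyzes such arrays through a discrete Fourier transform along the third mode. The tubal rank is the largest rank of a Fourier slice, and it determines the width of the factors in the tensor singular value decomposition.

Song et al. (2025) combined the tubal nuclear norm (t-TNN) with a smoothed hinge loss to obtain the regularized smoothed support tensor machine (RSSTM). Their Theorems 2 and 5 state that the central and distributed estimators have tubal rank at most $Cr$. Guarantees of this type go back to bounds on the size of the Lasso model (Zhang and Huang, 2008; Bickel et al., 2009). McRae (2024) proved a rank bound for the matrix Lasso under restricted isometry. Fadili et al. (2019) bounded the selected rank through a dual certificate.

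Tensors raise an additional difficulty. The t-TNN is a convex surrogate for the *average* rank of the Fourier slices (Lu et al., 2020), whereas the tubal rank is their *maximum*. Correlation between frequencies can collect the shrinkage bias of many slices in a single one. This cannot happen for a block circulant covariance. Stationarity gives only a block Toeplitz covariance, which is often treated as circulant for long tubes. We determine what this difference costs. Our contributions are the following.

(1) Under stationarity, we prove matching upper and lower exponents for the tubal rank (Theorem 2). For example, $\kappa=3$ gives $rI_3^{1/3}$. To our knowledge, the dependence of the fitted tubal rank on the tube length has not been studied before.

(2) We show that the worst case is of order $rI_3$ without stationarity, and we prove an $O(r)$ bound under a summability condition on the autocovariances (Theorems 1 and 3). Thus the constant in the rank guarantee of Song et al. (2025) cannot be independent of $I_3$ without a further assumption. Theorem 4 transfers these results to the distributed estimator.

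The upper bound combines the angle argument of Helson and Szegő (1960) with a time reversal, whose cost is absorbed by the nuclear norm. The latter device is related in spirit to the multipliers of Zames and Falb (1968). The lower bound uses a classical latent vector of the Hilbert matrix (Rosenblum, 1958). It also couples the signal to a flat block of high rank, as in the landscape examples of McRae and Zhang (2026). That inverses of well-conditioned Toeplitz matrices can produce power growth is known from the work of Denisov (2018) on orthogonal polynomials.

Section 2 states the main results, Section 3 treats distributed estimation, and Section 4 discusses limitations. All proofs are in the Appendix.

**Notation.** Put $p=I_3$ and $\zeta=e^{-2\pi i/p}$. For a real or complex $I_1\times I_2\times p$ tensor $\mathcal A$ with frontal slices $\mathcal A^{(0)},\dots,\mathcal A^{(p-1)}$, let

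$$\mathcal A(z)=\sum_l\mathcal A^{(l)}z^l,\quad \mathcal A_k=p^{-1/2}\mathcal A(\zeta^k),\quad |\mathcal A|_1=\sum_k\|\mathcal A_k\|_*,\quad |\mathcal A|_\infty=\max_k\|\mathcal A_k\|_{op},$$

where $k$ runs modulo $p$. Then $\|\mathcal A\|_F^2=\sum_k\|\mathcal A_k\|_F^2$, the t-TNN is $\|\mathcal A\|_*=p^{-1/2}|\mathcal A|_1$, and $\mathrm{rank_t}(\mathcal A)=\max_k\mathrm{rank}(\mathcal A_k)$. The operator $J$ reverses the order of the frontal slices, or of the entries of a vector. We write $a\otimes b$ for the operator $x\mapsto\langle x,b\rangle a$.

## 2. Tubal rank of the RSSTM estimator

### 2.1 Model and estimation

Let $(y_i,\mathcal X_i)$, $i\le n$, be independent copies of $(y,\mathcal X)$. Let $L_h$ be the hinge loss convolved with a Gaussian or Epanechnikov kernel of fixed bandwidth $h\in(0,1]$. For $\theta=(\beta,\mathcal B)$, put

$$Q(\theta)=\frac1n\sum_{i=1}^nL_h\big(y_i(\beta+\langle\mathcal B,\mathcal X_i\rangle)\big),\qquad F(\theta)=\mathbb E\,Q(\theta).$$

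The target $\theta^*=(\beta^*,\mathcal B^*)$ minimizes $F$. The RSSTM estimator $\widehat\theta=(\widehat\beta,\widehat{\mathcal B})$ is any minimizer of $Q(\theta)+\lambda\|\mathcal B\|_*$.

### 2.2 Theoretical results

Fix $\kappa>1$ and $K\ge1$, and put

$$\delta=\frac{\kappa-1}{\kappa+1},\qquad \alpha=\frac2\pi\arcsin\delta,\qquad d=I_1\vee I_2\vee\log n .$$

Unless stated otherwise, the positive constants $c,C$ depend only on $\kappa$, $K$ and $h$.

**Assumption 1.** The label $y$ is uniform on $\{-1,1\}$, and $y\mathcal X=\mu+\xi$ with $\xi\sim N(0,\Sigma)$ independent of $y$. Moreover, $I\preceq\Sigma\preceq\kappa I$, $K^{-1}\le\|\mu\|_F\le K$ and $\mathrm{rank_t}(\mathcal B^*)\le r$.

**Assumption 2.** $C_0\sqrt{pd/n}\le\lambda\le c_0/(r\sqrt p)$, where $C_0$ is a sufficiently large constant and $c_0$ a sufficiently small one.

**Assumption 3.** The slices $\xi^{(l)}$ are consecutive terms of a stationary sequence with autocovariance operators $\Gamma_l$. Its spectral density $f(z)=\sum_l\Gamma_lz^l$ satisfies $I\preceq f\preceq\kappa I$ almost everywhere on the unit circle.

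**Remark 1.** *Assumptions 1 and 2 imply Assumptions 1–4 of Song et al. (2025) with dimension-free constants; see Appendix S1. When $\log n\le I_1\vee I_2$, the smallest admissible $\lambda$ has the order used in their Corollary 1. Assumption 2 can be met once $n\ge Cr^2p^2d$.*

We first consider an arbitrary covariance.

**Theorem 1.** *(a) Under Assumptions 1 and 2, with probability at least $1-C/n$,*

$$\sum_k\mathrm{rank}(\widehat{\mathcal B}_k)\le16\kappa^2rp .$$

*(b) If $I_1\wedge I_2>2r$, there is a distribution satisfying Assumption 1 such that, for each $(n,\lambda)$ satisfying Assumption 2, with probability at least $1-C/n$,*

$$\mathrm{rank_t}(\widehat{\mathcal B})\ge\min\{\lfloor crp\rfloor,\ (I_1\wedge I_2)-2r\}.$$

So the average rank is $O(r)$, but one slice can attain the order of the bound for all slices together. Our main result identifies how much of this concentration survives stationarity.

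**Theorem 2.** *Let $p\ge p_0(\kappa)$.*

*(a) Under Assumptions 1–3, with probability at least $1-C/n$,*

$$\mathrm{rank_t}(\widehat{\mathcal B})\le C\,r\,p^{\alpha}\log^4p .$$

*(b) If $I_1\wedge I_2>2r$, there is a distribution satisfying Assumptions 1 and 3 such that, for each $(n,\lambda)$ satisfying Assumption 2, with probability at least $1-C/n$,*

$$\mathrm{rank_t}(\widehat{\mathcal B})\ge\min\{\lfloor c\,r\,p^{\alpha}/\log^2p\rfloor,\ (I_1\wedge I_2)-2r\}.$$

**Remark 2.** *The distribution in (b) does not depend on $n$, so the excess rank persists as $n\to\infty$. It occurs for every $\kappa>1$, however close to one. It is not caused by weak signal components, since all nonzero singular values of the Fourier slices of $\mathcal B^*$ are equal in this example.*

A mild decay condition removes the dependence on $p$.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\|\Gamma_l\|_{op}\le\gamma_{|l|}$, where $\sum_{l\ge0}\gamma_l\log(2+l)<\infty$. Then, with probability at least $1-C/n$,*

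$$\mathrm{rank_t}(\widehat{\mathcal B})\le C_\gamma r,$$

*where $C_\gamma$ depends only on $\kappa$ and the sequence $(\gamma_l)$.*

## 3. Communication-efficient distributed RSSTM

Let $N=mn$ observations be divided equally among $m$ machines. Write $Q_1$ for the loss on the first machine and $Q_N$ for the loss on all the data. Let $\widetilde\theta$ be the RSSTM estimator on the first machine with tuning parameter $\lambda_1=C_0\sqrt{pd/n}$. Following Jordan et al. (2019) and Song et al. (2025), the distributed estimator $(\breve\beta,\breve{\mathcal B})$ minimizes $\breve Q(\theta)+\lambda\|\mathcal B\|_*$, where

$$\breve Q(\theta)=Q_1(\theta)-\langle\nabla Q_1(\widetilde\theta)-\nabla Q_N(\widetilde\theta),\theta\rangle .$$

**Theorem 4.** *Theorems 1–3 hold for $\breve{\mathcal B}$ if Assumption 2 is imposed on $\lambda_1$ and, for a sufficiently large constant $C_0'$,*

$$C_0'\Big(\sqrt{\frac{pd}{N}}+\frac{rp^{3/2}d}{n}\Big)\le\lambda\le\frac{c_0}{r\sqrt p}.$$

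## 4. Discussion

The worst-case tubal rank grows with exponent $1$, $\alpha$ or $0$ in the tube length, according as the noise is unrestricted, stationary, or stationary with short memory. The distinction is immaterial for color images, where $I_3=3$, and concerns long sequences.

Some questions remain. The logarithmic factors in Theorem 2 do not match. Our sample size condition exceeds the order $rpd$ that suffices for a small estimation error. The extremal process depends on $p$, and we have not determined the largest growth possible for one fixed process. Finally, Lemma 1 uses Gaussianity, although the rank arguments that follow it are deterministic.

## Appendix

Throughout, $\tau=\lambda/\sqrt p$, so the penalty equals $\tau|\mathcal B|_1$.

### S1. Reduction to a deterministic problem

Mirsky's inequality $\|X-Y\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(Y)|$ gives

$$\|X\|_*-\|X-Y\|_*\le2\sqrt r\|Y\|_F-\|Y\|_*\qquad\text{if }\mathrm{rank}(X)\le r. \tag{1}$$

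**Lemma 1.** *Fix $\epsilon\in(0,1/2]$, and let Assumptions 1 and 2 hold with $C_0,c_0$ depending also on $\epsilon$. With probability at least $1-C/n$, minimizers exist and each has the following properties. First, $\|\widehat{\mathcal B}-\mathcal B^*\|_F\le C\lambda\sqrt r$, with $C$ independent of $\epsilon,C_0,c_0$. Second, there are $\phi_1,\phi_2>0$ and a tensor $\mathcal Z$ such that $\mathcal D=\phi_1\mathcal B^*-\phi_2\widehat{\mathcal B}$ and $\mathcal G=\Sigma\mathcal D$ satisfy*

$$|\mathcal Z|_\infty\le1,\qquad \mathrm{Re}\langle\mathcal Z_k,\widehat{\mathcal B}_k\rangle=\|\widehat{\mathcal B}_k\|_*\ \text{ for all }k,\qquad|\mathcal G-\tau\mathcal Z|_\infty\le\epsilon\tau .$$

*Proof. Step 1: the population loss.* Put $x=y(1,\mathcal X)$. Stein's identity gives

$$\nabla_{\mathcal B}F(\theta)=\mathbb E[L_h'(\langle x,\theta\rangle)]\,\mu+\mathbb E[L_h''(\langle x,\theta\rangle)]\,\Sigma\mathcal B. \tag{2}$$

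With probability at least $c$, both $y\beta=-|\beta|$ and $\langle\xi,\mathcal B\rangle\le-(K+1)\|\mathcal B\|_F$. Hence $F(\theta)\ge c\|\theta\|$. As $F$ is convex and even in $\beta$, it has a minimizer $(0,\mathcal B^*)$ of norm at most $C$. Also, $\|\nabla F(0)\|\ge c$ and $\nabla F$ is $C$-Lipschitz, so $\|\mathcal B^*\|_F\ge c$. By (2), $\mathcal B^*$ is a positive multiple of $\Sigma^{-1}\mu$.

For a unit vector $\Delta=(b,\mathcal A)$ and small $s>0$, we have $P(|\langle x,\Delta\rangle|\le s)\le C\sqrt s$. To see this, use the Gaussian density bound if $\|\mathcal A\|_F\ge\sqrt s$, and otherwise use $|b|\ge1/2$ and Chebyshev's inequality. For $\|\theta-\theta^*\|\le c$, the event $|\langle x,\theta\rangle-1|\le h/2$ has probability at least $c$, and $L_h''\ge c$ on it. Therefore $\nabla^2F\succeq cI$ on this ball, and $\theta^*$ is unique.

*Step 2: concentration.* Put $\mathcal E=\nabla Q-\nabla F$ and

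$$\mathcal K=\{\Delta=(b,\mathcal A):\|\Delta\|\le1,\ |\mathcal A|_1\le6\sqrt{rp}\}.$$

The summands of $\mathcal E(\theta^*)$ are centered and uniformly sub-Gaussian. Take a union bound over the $p\le n$ frequencies and over $1/4$-nets of the left and right unit vectors. With probability at least $1-C/n$,

$$|\mathcal E_\beta(\theta^*)|\vee|\mathcal E_{\mathcal B}(\theta^*)|_\infty\le C\sqrt{d/n}. \tag{3}$$

The same nets show that $\mathcal K$ has Gaussian width at most $C\sqrt{rpd}$.

We use the following consequence of Dirksen (2015, Theorem 5.5) and the majorizing measure theorem. Suppose $\|g_t\|_{\psi_2}\le C$ and $\|g_t-g_{t'}\|_{\psi_2}\le C\|t-t'\|$ on a Euclidean index set of Gaussian width $\omega$. If $u\ge1$ and $\omega+\sqrt u\le\sqrt n$, then with probability at least $1-e^{-u}$, the empirical means of all $g_t^2$ are within $C(\omega+\sqrt u)/\sqrt n$ of their expectations.

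For a fixed $R>0$, apply this with $u=\log n$ to

$$R^{-1}\{L_h'(\langle x,\theta^*+R\Delta\rangle)-L_h'(\langle x,\theta^*\rangle)\}\pm\langle x,W\rangle,\qquad \Delta,W\in\mathcal K .$$

Polarization gives, with probability at least $1-C/n$,

$$\sup_{\Delta,W\in\mathcal K}|\langle\mathcal E(\theta^*+R\Delta)-\mathcal E(\theta^*),W\rangle|\le CR\sqrt{rpd/n}. \tag{4}$$

*Step 3: localization.* For large $C_0$, the right side of (3) is at most $\epsilon\tau/2$. Suppose that the penalized objective at $\theta^*+\Delta$, where $\Delta=(b,\mathcal A)$, is no larger than at $\theta^*$. By (1) and (3),

$$0\le Q(\theta^*+\Delta)-Q(\theta^*)-\langle\nabla Q(\theta^*),\Delta\rangle\le\tau\big(3\sqrt{rp}\,\|\Delta\|-|\mathcal A|_1/2\big).$$

Thus $\Delta\in\|\Delta\|\mathcal K$. Take $R=C_1\lambda\sqrt r$. If $\|\Delta\|=R$, Step 1 and (4) bound the middle expression below by $cR^2$. The right side is at most $3R^2/C_1$, a contradiction for large $C_1$. By convexity, minimizers exist and lie in $\theta^*+R\mathcal K$.

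The set $\mathcal K$ contains $(0,\mathcal A)$ whenever $|\mathcal A|_1\le1$. Hence (3) and (4) give

$$|\mathcal E_{\mathcal B}(\widehat\theta)|_\infty\le\epsilon\tau/2+C\tau rp\sqrt{d/n}\le\epsilon\tau,$$

because $rp\sqrt{d/n}\le c_0/C_0$. Set $\mathcal Z=-\nabla_{\mathcal B}Q(\widehat\theta)/\tau$ and $\mathcal G=-\nabla_{\mathcal B}F(\widehat\theta)$. The optimality condition and (2) finish the proof. ∎

We work on the event of Lemma 1 from now on, with $\epsilon$ small in terms of $\kappa$. For every $k$,

$$\|\mathcal G_k\|_{op}\le(1+\epsilon)\tau, \tag{5}$$

$$\mathrm{Re}\langle\mathcal G_k,\mathcal D_k\rangle\le2\tau\sqrt r\|\mathcal D_k\|_F-(1-\epsilon)\tau\|\mathcal D_k\|_*, \tag{6}$$

$$\mathrm{rank}(\widehat{\mathcal B}_k)\le4\|\mathcal G_k\|_F^2/\tau^2. \tag{7}$$

For (6), note that $\mathrm{Re}\langle\mathcal Z_k,\mathcal D_k\rangle\le\|\phi_1\mathcal B_k^*\|_*-\|\phi_1\mathcal B^*_k-\mathcal D_k\|_*$ and use (1). For (7), note that $\mathcal Z_k$ has at least $\mathrm{rank}(\widehat{\mathcal B}_k)$ singular values equal to one.

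### S2. Proofs of Theorems 1(a) and 3

Summing (6) gives $\|\mathcal D\|_F^2\le\langle\Sigma\mathcal D,\mathcal D\rangle\le2\tau\sqrt{rp}\|\mathcal D\|_F$. Thus

$$\|\mathcal D\|_F\le2\tau\sqrt{rp},\qquad\|\mathcal G\|_F\le2\kappa\tau\sqrt{rp}. \tag{8}$$

Summing (7) proves Theorem 1(a).

For $0\le l\le p$, put $\pi_l(k)=p^{-1}|\sum_{0\le j<l}\zeta^{jk}|$. For $|k|\le p/2$, this is at most $\min\{l/p,1/(2|k|)\}$. Together with Parseval's identity, this gives

$$\sum_k\pi_l(k)\le C\sum_{j=1}^l\frac1j,\qquad\sum_k\pi_l(k)^2=\frac lp. \tag{9}$$

Write $\mathcal G_j=\sum_k\Sigma_{jk}\mathcal D_k$. Under stationarity, $\Sigma$ is the sum over $|l|<p$ of $\Gamma_l$ composed with a truncated shift by $l$. A truncated shift is a cyclic shift with $|l|$ consecutive slices set to zero. Cyclic shifts are diagonal in frequency, so

$$\|\Sigma_{jk}\|_{op}\le\sum_{|l|<p}\gamma_{|l|}\pi_{|l|}(j-k)\qquad(j\ne k).$$

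Let $M=\max_k\|\mathcal D_k\|_F$. Apply Cauchy–Schwarz and (8) to the terms with $|l|\le l_0$, and the first bound in (9) to the others. For $l_0$ large in terms of $(\gamma_l)$,

$$\sum_{k\ne j}\|\Sigma_{jk}\mathcal D_k\|_F\le C_\gamma\tau\sqrt r+M/2.$$

Since $I\preceq\Sigma_{jj}\preceq\kappa I$, (6) gives $M\le(2+C_\gamma)\tau\sqrt r+M/2$. Consequently $\|\mathcal G_j\|_F\le C'_\gamma\tau\sqrt r$ for all $j$, and (7) proves Theorem 3. ∎

### S3. Proof of Theorem 2(a)

For $0<q\le1-\alpha$, define

$$\vartheta=\frac{\pi q}2,\qquad\rho=1-\frac{\log^2p}{p},\qquad\psi(z)=|1-\rho z|^{-q/2},\qquad T=\frac{I-(\sin\vartheta)J}{\cos\vartheta}.$$

Let $\Psi$ multiply the $k$th Fourier slice by $\psi(\zeta^k)$. Since $(J\mathcal A)_k=\zeta^{-k}\mathcal A_{-k}$, the operators $\Psi$ and $J$ commute. Put $\nu=(1+\sin\vartheta)/\cos\vartheta\le2/\delta$. Then $T$ equals $\nu^{-1}$ where $J=1$ and $\nu$ where $J=-1$, and $\nu+\nu^{-1}=2/\cos\vartheta$.

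Let $L^2$ be the space of square-integrable $\mathbb C^{I_1\times I_2}$-valued functions on the unit circle, with normalized arc length and norm $\|\cdot\|_2$. Assumption 3 implies

$$\langle\Sigma\mathcal A,\mathcal A'\rangle=\int\langle f(z)\mathcal A(z),\mathcal A'(z)\rangle,\qquad I\preceq f\preceq\kappa I. \tag{10}$$

**Lemma 2.** *Let $\Sigma$ be any operator on complex tensors satisfying (10). Then $\|\Psi\Sigma\Psi^{-1}\|_{op}\le C$, and for every $\mathcal V$,*

$$\mathrm{Re}\langle\Psi\Sigma\Psi^{-1}\mathcal V,T\mathcal V\rangle\ge\frac{\kappa+1}2\Big(1-\frac\delta{\cos\vartheta}-\frac Cp\Big)\langle T\mathcal V,\mathcal V\rangle .$$

*Here $C$ depends only on $\kappa$.*

*Proof. Step 1: an operator inequality on $L^2$.* Let $P$ project onto the nonnegative powers of $z$. Define $(Jv)(z)=z^{-1}v(1/z)$ on $L^2$, and define $T$ on $L^2$ by the same formula as above. Set

$$S=\psi(2P-I)\psi^{-1},\qquad \Omega=S^*S.$$

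Then $S^2=I$, so $SS^*=\Omega^{-1}$. Also $JS=-SJ$, so $\Omega$ commutes with $J$ and $T$.

Suppose $Jv=\pm v$, and put $u=P\psi^{-1}v=\sum_{l\ge0}u_lz^l$. Then $v=\psi(u\pm Ju)$ and $Sv=\psi(u\mp Ju)$. Hence

$$\|v\|_2^2=2(\|\psi u\|_2^2\pm g),\qquad\|Sv\|_2^2=2(\|\psi u\|_2^2\mp g),\qquad g=\int\psi^2\langle u,Ju\rangle .$$

We claim that

$$0\le g\le\sin\vartheta\,\|\psi u\|_2^2. \tag{11}$$

The Taylor coefficients of $(1-\rho z)^{-q/2}$ are $a_j=\mathbb E(\rho Y)^j$, where $Y\sim\mathrm{Beta}(q/2,1-q/2)$. Thus the Fourier coefficient $\sum_ja_ja_{j+l}$ of $\psi^2$ at $\pm l$ is the $l$th moment of a positive measure $\varpi$ on $[0,\rho]$. Since $\langle u,Ju\rangle=\sum_{l,j\ge0}\langle u_l,u_j\rangle z^{l+j+1}$, we get

$$g=\int x\,\Big\|\sum_lu_lx^l\Big\|_F^2\,d\varpi(x)\ge0.$$

For the upper bound we use the Helson–Szegő argument. The analytic function $\chi=(1-\rho z)^{-q}$ satisfies $|\chi|=\psi^2$, $|\arg\chi|\le\vartheta$ and $\int\chi\langle u,Ju\rangle=0$. Moreover, $\big||\chi|-\chi\cos\vartheta\big|\le|\chi|\sin\vartheta$. Cauchy–Schwarz applied to $g=\int(|\chi|-\chi\cos\vartheta)\langle u,Ju\rangle$ proves (11).

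By (11), the spectrum of $\Omega$ lies in $[\nu^{-2},1]$ where $J=1$, and in $[1,\nu^2]$ where $J=-1$. So both $T$ and $\Omega T^{-1}$ have spectrum in $[\nu^{-1},\nu]$. Therefore

$$I+\Omega+T^2+T^2\Omega^{-1}=T\,(T^{-1}+T+\Omega T^{-1}+T\Omega^{-1})\preceq\frac4{\cos\vartheta}\,T. \tag{12}$$

*Step 2: passage to finite tubes.* Associate with $\mathcal V$ the function $v\in L^2$ whose coefficients at $z^l$ and $z^{-1-l}$ are $\mathcal V^{(l)}$ and $\mathcal V^{(p-1-l)}$, for $0\le l\le(p-1)/2$, and whose other coefficients vanish. If $p$ is odd, divide both copies of the middle slice by $\sqrt2$. This map is an isometry and commutes with $J$. We claim that, up to errors $O(p^{-1})\|\mathcal V\|_F^2$,

$$\|\psi\cdot(\Psi^{-1}\mathcal V)(z)\|_2^2=\tfrac12\langle(I+\Omega)v,v\rangle,\qquad\|\psi^{-1}\cdot(\Psi\mathcal V)(z)\|_2^2=\tfrac12\langle(I+\Omega^{-1})v,v\rangle. \tag{13}$$

Let $\varphi$ be a trigonometric polynomial of degree at most $L=\lfloor p/8\rfloor$. In $\varphi(z)\mathcal V(z)$, the terms with negative exponent sum to $(I-P)\varphi Pv$. Those with exponent at least $p$ sum to $z^pP\varphi(I-P)v$. The polynomial of degree below $p$ that agrees with $\varphi\mathcal V$ at the $p$th roots of unity is therefore

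$$\varphi\mathcal V+(1-z^p)(P\varphi-\varphi P)v. \tag{14}$$

Here $(P\varphi-\varphi P)v$ has exponents in $[-L,L)$.

By the binomial series, the $l$th Fourier coefficient of $\psi^{\pm1}$ has modulus at most $\rho^{|l|}/(1-\rho^2)$. Truncating $\psi^{\pm1}$ at degree $L$ thus has uniform error at most $Cp^2e^{-(\log^2p)/8}$, while $|\psi^{\pm1}|\le p$. Apply (14) to the truncation of $\psi^{-1}$, and multiply by the truncation of $\psi$. We obtain a function $e$ with exponents in $[-2L,2L)$ such that, up to $L^2$ errors $O(p^{-1})\|\mathcal V\|_F$,

$$\psi\cdot(\Psi^{-1}\mathcal V)(z)=\mathcal V(z)+(1-z^p)e,\qquad e=(\psi P\psi^{-1}-P)v .$$

The range of exponents of $e$ gives $e\perp z^pe$, $\langle\mathcal V(z),e\rangle=\langle Pv,e\rangle$ and $\langle\mathcal V(z),z^pe\rangle=\langle(I-P)v,e\rangle$. Hence

$$\|\mathcal V(z)+(1-z^p)e\|_2^2=\|Pv+e\|_2^2+\|(I-P)v-e\|_2^2 .$$

Up to the same errors, the two functions on the right are $(v+Sv)/2$ and $(v-Sv)/2$. As $\|S\|_{op}\le\nu$, the first formula in (13) follows. Exchanging $\psi$ and $\psi^{-1}$ replaces $S$ by $S^*$ and gives the second.

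*Step 3.* For tensors $\mathcal V,\mathcal V'$, put $a=\psi\cdot(\Psi^{-1}\mathcal V)(z)$ and $a'=\psi^{-1}\cdot(\Psi\mathcal V')(z)$. Then

$$\langle\Psi\Sigma\Psi^{-1}\mathcal V,\mathcal V'\rangle=\int\langle fa,a'\rangle,\qquad\langle\mathcal V,\mathcal V'\rangle=\int\langle a,a'\rangle .$$

The norm bound now follows from (13). Since $\|f-\frac{\kappa+1}2I\|_{op}\le\frac{\kappa+1}2\delta$, we also have

$$\mathrm{Re}\int\langle fa,a'\rangle\ge\frac{\kappa+1}2\Big\{\mathrm{Re}\langle\mathcal V,\mathcal V'\rangle-\frac\delta2\big(\|a\|_2^2+\|a'\|_2^2\big)\Big\}.$$

For $\mathcal V'=T\mathcal V$, (12) and (13) give $\|a\|_2^2+\|a'\|_2^2\le(2/\cos\vartheta+C/p)\langle T\mathcal V,\mathcal V\rangle$. This proves the lemma. ∎

With $I$ in place of $T$, the same computation gives $\cos^2\vartheta$ in place of $\cos\vartheta$. The reversal is what makes the exponent sharp.

*Proof of Theorem 2(a).* Multiplying the $l$th frontal slice by $\zeta^{jl}$ moves frequency $j$ to $0$ and replaces $f(z)$ by $f(\zeta^jz)$. This preserves (5)–(7) and (10), so it suffices to treat frequency $0$.

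Take $q=1-\alpha-1/\log p$. Since $\cos\{\pi(1-\alpha)/2\}=\delta$, for large $p$ we have

$$1-\frac{\delta}{\cos\vartheta}-\frac Cp\ge\frac c{\log p},\qquad\sin\vartheta\le\sqrt{1-\delta^2}.$$

Choose $\epsilon$ with $(1+\epsilon)\sqrt{1-\delta^2}\le1-\epsilon$. By (5), $|\langle(J\mathcal G)_k,\mathcal D_k\rangle|\le(1+\epsilon)\tau\|\mathcal D_k\|_*$. The negative term in (6) therefore absorbs the reversal:

$$\mathrm{Re}\langle\mathcal G_k-\sin\vartheta\,(J\mathcal G)_k,\mathcal D_k\rangle\le2\tau\sqrt r\|\mathcal D_k\|_F. \tag{15}$$

Also,

$$\sum_k\psi(\zeta^k)^2\le p^q+C\sum_{1\le k\le p/2}(p/k)^q\le Cp.$$

Put $\mathcal V=\Psi\mathcal D$. Multiply (15) by $\psi(\zeta^k)^2/\cos\vartheta$ and sum over $k$. Lemma 2 and Cauchy–Schwarz give

$$\frac c{\log p}\|\mathcal V\|_F^2\le\mathrm{Re}\langle\Psi\mathcal G,T\mathcal V\rangle\le C\tau\sqrt{rp}\,\|\mathcal V\|_F .$$

Hence $\psi(1)\|\mathcal G_0\|_F\le\|\Psi\Sigma\Psi^{-1}\mathcal V\|_F\le C\tau\sqrt{rp}\log p$. Finally, $\psi(1)^2\ge cp^{1-\alpha}/\log^2p$, and (7) completes the proof. ∎

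### S4. Proofs of Theorems 1(b) and 2(b)

*A common construction.* Let $1\le t\le(I_1\wedge I_2)-2r$. In terms of the matrix units $e_{ij}$, define the orthonormal matrices

$$E_1=r^{-1/2}\sum_{i\le r}e_{ii},\qquad E_2=r^{-1/2}\sum_{i\le r}e_{i,r+i},\qquad E_3=t^{-1/2}\sum_{i\le t}e_{2r+i,2r+i}.$$

For $w\in\mathbb R^p$, let $wE_j$ be the tensor with frontal slices $w_lE_j$. Put

$$\mathscr H=\{wE_1+w'E_2:w,w'\in\mathbb R^p\},\qquad \mathcal W=p^{-1/2}\mathbf 1E_3.$$

Both examples have the form

$$\Sigma=\frac{\kappa+1}2\big\{\Sigma_0+\eta(\mathcal U\otimes\mathcal W+\mathcal W\otimes\mathcal U)\big\}. \tag{16}$$

Here $\Sigma_0\succ0$ is the identity on $\mathscr H^\perp$, the tensor $\mathcal U\in\mathscr H$ has unit norm, and $0<\eta<1$. With $\mathcal Y=\Sigma_0^{-1}\mathcal U\in\mathscr H$, both will satisfy $\eta\langle\mathcal Y,\mathcal U\rangle\le1$.

Let $\mathcal B^\circ=(1,0,\dots,0)E_1$ and $\mu=\Sigma\mathcal B^\circ/\|\Sigma\mathcal B^\circ\|_F$. By Step 1 of Lemma 1, $\mathcal B^*=b\mathcal B^\circ$ with $c\le b\le C$. Thus $\mathcal B_k^*=bp^{-1/2}E_1$ for all $k$, and $\mathrm{rank_t}(\mathcal B^*)=r$. We need two facts.

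First,

$$\eta\langle\mathcal G,\mathcal Y\rangle>4\tau\sqrt t\quad\Longrightarrow\quad\mathrm{rank}(\widehat{\mathcal B}_0)\ge t. \tag{17}$$

To prove this, put $\mathcal D'=\frac{\kappa+1}2\mathcal D$ and $a=\langle\mathcal D',\mathcal U\rangle$. Pairing $\mathcal G=\Sigma\mathcal D$ with $\mathcal Y$ and $\mathcal W$ and using (5) gives

$$(1-\eta^2\langle\mathcal Y,\mathcal U\rangle)\,a=\langle\mathcal G,\mathcal Y\rangle-\eta\langle\mathcal Y,\mathcal U\rangle\langle\mathcal G,\mathcal W\rangle\ge\langle\mathcal G,\mathcal Y\rangle-2\tau\sqrt t .$$

So the hypothesis of (17) implies $\eta a>2\tau\sqrt t$. On the $t\times t$ block that supports $E_3$, the matrix $\mathcal D'_0$ equals $\mathcal G_0-\eta at^{-1/2}I_t$, which is invertible by (5). Since $\mathcal B_0^*$ vanishes on this block, the same block of $\widehat{\mathcal B}_0$ is invertible.

Second, with $\epsilon'=\epsilon+C\sqrt{c_0}$,

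$$\langle\mathcal G,\mathcal Y\rangle\ge\tau\sqrt r\Big\{\sqrt p\,\langle\mathcal Y^{(0)},E_1\rangle-\epsilon'\sum_k\|\mathcal Y_k\|_F\Big\}. \tag{18}$$

Let $Z'$ be block diagonal, with first block $I_r$ and second block obtained by deleting the first $r$ rows and columns of $\mathcal Z_k$. Then $\|Z'\|_{op}\le1$ and $\|\mathcal Z_k-Z'\|_F\le3\sqrt r$. Lemma 1 gives $\mathrm{Re}\langle\mathcal Z_k-Z',\widehat{\mathcal B}_k\rangle\ge0$, so

$$bp^{-1/2}\big(\sqrt r-\mathrm{Re}\langle\mathcal Z_k,E_1\rangle\big)\le3\sqrt r\,\|\widehat{\mathcal B}_k-\mathcal B_k^*\|_F\le Cr\lambda .$$

By Assumption 2, $\mathrm{Re}\langle\mathcal Z_k,E_1\rangle\ge\sqrt r(1-Cc_0)$. The first $r$ rows of $\mathcal Z_k$ have Frobenius norm at most $\sqrt r$, so they lie within $C\sqrt{c_0r}$ of $\sqrt rE_1$. Hence the first $r$ rows of $\mathcal G_k$ lie within $\epsilon'\tau\sqrt r$ of $\tau\sqrt rE_1$. Pairing with $\mathcal Y_k$ and using $\sum_k\mathcal Y_k=\sqrt p\,\mathcal Y^{(0)}$ proves (18).

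*Proof of Theorem 1(b).* Take $\Sigma_0=I$, $\mathcal U=\mathcal B^\circ$ and $\eta=\delta$. Then $I\preceq\Sigma\preceq\kappa I$, and (18) gives $\langle\mathcal G,\mathcal Y\rangle\ge(1-\epsilon')\tau\sqrt{rp}$. So (17) applies whenever $t\le crp$. ∎

*Proof of Theorem 2(b).* Put $\eta=1/\log p$ and $\delta'=\delta-2\eta$. Define

$$\sigma(e^{i\omega})=ie^{-i(p-1/2)\omega}\quad(0<\omega<2\pi),\qquad \ell(z)=p^{-1}\sum_{|l|<p}z^l .$$

Then $|\sigma|=1$, and its $l$th Fourier coefficient is $1/\{\pi(l+p-1/2)\}$. The function $\ell$ is real with $|\ell|\le2$. Consequently

$$f=\frac{\kappa+1}2\Big\{I-\delta'(\sigma E_1\otimes E_2+\bar\sigma E_2\otimes E_1)+\eta\,\ell\,(E_1\otimes E_3+E_3\otimes E_1)\Big\}$$

has real Fourier coefficients and satisfies $I\preceq f\preceq\kappa I$. It is therefore the spectral density of a real stationary Gaussian sequence satisfying Assumption 3.

The resulting covariance has the form (16) with $\mathcal U=p^{-1/2}\mathbf 1E_1$. On $\mathscr H\cong\mathbb R^p\oplus\mathbb R^p$,

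$$\Sigma_0=\begin{pmatrix}I&-\delta'HJ\\-\delta'JH&I\end{pmatrix},\qquad H_{lj}=\frac1{\pi(l+j+1/2)}\quad(0\le l,j<p).$$

The matrix $HJ$ is Toeplitz with symbol $\sigma$, so $\|H\|_{op}\le1$. Thus $\eta\langle\mathcal Y,\mathcal U\rangle\le\eta/(1-\delta)\le1$ for large $p$.

Solving $\Sigma_0\mathcal Y=\mathcal U$ gives $\mathcal Y=p^{-1/2}\{wE_1+(Jw')E_2\}$, where

$$w=\mathbf 1+\delta'Hw',\qquad w'=\delta'Hw .$$

By the Neumann series, $w$ and $w'$ are positive, and these equations then show that both are nonincreasing. Also $w_0\ge\delta'H_{00}w_0'$, so $w_0'\le Cw_0$. Write $w$ and $w'$ as nonnegative combinations of indicators of initial intervals. By (9),

$$\sum_k\|\mathcal Y_k\|_F\le C\sum_l\frac{w_l+w'_l}{l+1}\le C\{H(w+w')\}_0\le Cw_0 .$$

For small $\epsilon'$, (18) therefore gives

$$\langle\mathcal G,\mathcal Y\rangle\ge\tau\sqrt r\,w_0/2. \tag{19}$$

It remains to bound $w_0$ from below. Define $s\in(0,1/2)$ by $\sin\pi s=\delta'$, so that $s\ge\alpha/2-C/\log p$. Let $v_l$ be the Taylor coefficients of $(1-x)^{s-1}$. Then $v_0=1$ and $0<v_l\le Cl^{-s}$ for $l\ge1$. The beta integral gives

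$$\sum_{j\ge0}\frac{v_j}{l+j+1/2}\ge\sum_{j\ge0}\frac{v_j}{l+j+1-s}=\int_0^1x^{l-s}(1-x)^{s-1}\,dx=\frac{\pi v_l}{\sin\pi s}.$$

The terms with $j\ge p$ contribute at most $Cp^{-s}$ to the first sum. Hence $v=(v_0,\dots,v_{p-1})$ satisfies $(I-\delta'H)v\le Cp^{-s}\mathbf 1$ entrywise. The matrix $(I-\delta'H)^{-1}$ has nonnegative entries and maps $\mathbf 1$ to $w+w'$. Thus $w_0+w_0'\ge cp^s$, and so $w_0\ge cp^{\alpha/2}$.

By (19), $\eta\langle\mathcal G,\mathcal Y\rangle\ge c\tau\sqrt r\,p^{\alpha/2}/\log p$. So (17) applies whenever $t\le crp^\alpha/\log^2p$. ∎

### S5. Proof of Theorem 4

Put $\mathcal E_1=\nabla Q_1-\nabla F$ and $\mathcal E_N=\nabla Q_N-\nabla F$. Then

$$\nabla\breve Q(\theta)-\nabla F(\theta)=\mathcal E_1(\theta)-\mathcal E_1(\widetilde\theta)+\mathcal E_N(\widetilde\theta).$$

This function has the same increments as $\mathcal E_1$, so it satisfies (4).

The proof of Lemma 1 gives $\widetilde\theta-\theta^*\in R_1\mathcal K$ with $R_1=C_1\lambda_1\sqrt r$. Apply (4) at radius $R_1$ to both samples, and (3) to the full sample. The left side of (3) for $\breve Q$ is then at most $C(\sqrt{d/N}+C_0rpd/n)$, which is at most $\epsilon\tau/2$ for large $C_0'$.

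Since $\breve Q$ is convex and $rp\sqrt{d/n}\le c_0/C_0$, Step 3 of Lemma 1 applies to $\breve Q$. Sections S2–S4 use only the conclusions of that lemma, the properties of $\mathcal B^*$ and the upper bound on $\lambda$. They therefore apply to $\breve{\mathcal B}$. ∎

## References

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Stat. 37*, 1705–1732.

Denisov, S. A. (2018). The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$. *Sb. Math. 209*(7).

Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab. 20*(53), 1–29.

Fadili, J., G. Garrigos, J. Malick, and G. Peyré (2019). Model consistency for learning with mirror-stratifiable regularizers. *AISTATS*. arXiv:1803.08381.

Helson, H. and G. Szegő (1960). A problem in prediction theory. *Ann. Mat. Pura Appl. 51*, 107–138.

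Jordan, M. I., J. D. Lee, and Y. Yang (2019). Communication-efficient distributed statistical inference. *J. Am. Stat. Assoc. 114*, 668–681.

Kilmer, M. E. and C. D. Martin (2011). Factorization strategies for third-order tensors. *Linear Algebra Appl. 435*, 641–658.

Lu, C., J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan (2020). Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE Trans. Pattern Anal. Mach. Intell. 42*, 925–938.

McRae, A. D. (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.

McRae, A. D. and R. Y. Zhang (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Rosenblum, M. (1958). On the Hilbert matrix, I. *Proc. Amer. Math. Soc. 9*, 137–140.

Song, Z., L. Wang, R. Zhang, and W. Zhao (2025). Communication-efficient estimation of regularized smoothed support tensor machine. *Stat. Sinica*, preprint SS-2025-0109. doi:10.5705/ss.202025.0109.

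Zames, G. and P. L. Falb (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control 6*, 89–108.

Zhang, C.-H. and J. Huang (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Stat. 36*, 1567–1594.
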